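# A One-Potential Analysis of Incremental Abductive EBL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cohen (1994) proved that the incremental learner IA-EBL, given a tractable initial theory $T_0$, spends polynomial time on each example and makes at most $3n\log_2(|T_0|+1)+2$ mistakes on any target theory of size at most $n$. His proof encodes rules as strings, applies Kraft's inequality, and bounds the two kinds of mistake separately. This article gives a shorter, self-contained proof. The initial weight of a rule is the probability of growing its explanation at random, so no encoding is needed. A single nonnegative quantity then loses at least one half at every mistake. The algorithm and the hypotheses are unchanged, and the resulting bound is $2n\log_2(|T_0|+1)+2$.

**Keywords.** explanation-based learning, incremental learning, mistake bounds, Winnow, potential functions

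## 1. Introduction

Abductive explanation-based learning (A-EBL) specializes an overgeneral theory by choosing among the explanations of a batch of examples (Cohen, 1992). Its incremental counterpart, IA-EBL (Cohen, 1994), gives each possible rule a weight and adjusts the weights as in Littlestone's (1988) WINNOW1. Cohen's main theorem bounds the number of mistakes linearly in the size of the target, even when a recursive theory supplies infinitely many rules.

The published proof has three parts. A coding argument bounds the total initial weight. A product of weights bounds the false negatives. A sum of weights then bounds the false positives in terms of the false negatives.

This article proves the theorem without a code and without counting the two kinds of mistake separately. Sections 2–4 recall the definitions. The whole proof is in section 5.1, and it relies on no cited result. The techniques are standard in other settings, and section 6 gives their sources.

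## 2. Background

### 2.1. Explanations and rules

Fix a goal predicate, an operationality criterion, and a Horn clause theory $T_0$ with $|T_0|$ clauses. An *explanation structure* is a finite ordered tree in which each node is labeled either by a clause of $T_0$ or by **nil**. A node labeled by a clause has one child for each literal in the body of that clause. A node labeled **nil** stands for an operational subgoal and has no children.

Explanation-based generalization (Mitchell et al., 1986) turns a structure into a *rule*. It unifies fresh copies of the clauses along the edges, and takes the root goal as the head and the operational subgoals as the body. We regard each rule as carrying the structure it came from,¹ and write $size(R)$ for the number of nodes in that structure.

For an example $x$, let $\mathcal{E}_x$ be the set of *candidate rules* obtained from the explanations of $x$. These are the rules that *cover* $x$. Let $\mathcal{R}$ be the union of all the sets $\mathcal{E}_x$, which may be infinite. The theory $T_0$ is *tractable* if $\mathcal{E}_x$ can be generated in time polynomial in the size of $x$.

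### 2.2. Target theories

The targets learnable by A-EBL are the finite sets $T_s\subseteq\mathcal{R}$. An example is positive exactly when some target rule covers it:

$$x \text{ is positive} \iff \mathcal{E}_x\cap T_s\neq\emptyset. \tag{1}$$

The size of a target is $size(T_s)=\sum_{R\in T_s}size(R)$.

## 3. The model of incremental learning

We use Littlestone's (1988) model. Examples arrive in an arbitrary, possibly infinite sequence. The learner predicts the class of each example, is told the true class, and may then change its state. It has *mistake bound* $B$ on a class of targets if it errs at most $B$ times for every target in the class and every sequence of examples.

## 4. The IA-EBL algorithm

Let $b=|T_0|+1$ be the number of node labels. Table 1 states Cohen's algorithm in this notation. Only the weights that have been updated are stored.

*Table 1.* IA-EBL.

> **Initially:** every rule $R$ has weight $w(R)=b^{-size(R)}$.
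>
> **Predict:** call $x$ positive if $\sum_{R\in\mathcal{E}_x}w(R)\ge\frac12$, and negative otherwise.
>
> **Update:**
> - After a false negative, double $w(R)$ for every $R\in\mathcal{E}_x$.
> - After a false positive, set $w(R)=0$ for every $R\in\mathcal{E}_x$.
> - After a correct prediction, change nothing.

## 5. Results

### 5.1. Formal results

The following is theorem 1 of Cohen (1994), with the coefficient 3 lowered to 2.

**Theorem 1.** *Let $T_0$ be tractable. Then IA-EBL processes each example in time polynomial in the size of that example. On every target $T_s$ with $size(T_s)\le n$, it makes at most*

$$2n\log_2(|T_0|+1)+2$$

*mistakes.*

**Proof.** *Running time.* By tractability, $\mathcal{E}_x$ is generated in polynomial time. Keep the stored weights in a trie indexed by explanation structures, so that the cost of an access depends on the key and not on the number of earlier examples. A weight is doubled only when it is below $\frac12$, so $w(R)$ is always a fraction in $[0,1]$ with denominator $b^{size(R)}$. Prediction and update therefore take polynomial time, even in exact arithmetic.

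*Initial weights.* Grow a random tree from a blank root. While blank nodes remain, give the leftmost one a label chosen uniformly and independently from the $b$ labels, and attach as many blank children as that label requires. The process ends with a given structure of $s$ nodes exactly when $s$ successive choices come out as that structure prescribes, which has probability $b^{-s}$. A run ends with at most one tree, so these events are disjoint, and

$$\sum_{R\in\mathcal{R}}b^{-size(R)}\le 1. \tag{2}$$

*Mistakes.* By (1), a false positive never touches a target rule, so the target weights stay positive. Define

$$\Phi=\sum_{R\in\mathcal{R}}w(R)\;-\;\sum_{R\in T_s}\log_2 w(R).$$

Since $\log_2 u\le u$ for all $u>0$, we always have $\Phi\ge0$. By (2), initially $\Phi\le 1+n\log_2 b$. Every mistake lowers $\Phi$ by at least $\frac12$:

- A false positive takes at least $\frac12$ from the first sum and leaves the second unchanged.
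- A false negative adds less than $\frac12$ to the first sum. It adds at least $1$ to the second, because by (1) it doubles the weight of some target rule.

Correct predictions do not change $\Phi$. Hence there are at most $2(1+n\log_2 b)$ mistakes. ■

### 5.2. Comparison with earlier proofs

The simplest earlier route that we know combines Cohen's coding lemma with the textbook analysis of Winnow, which counts the doublings of each relevant weight (Littlestone, 1988; Blum, 1998). That route, like Cohen's own, has three steps that the proof above avoids.

1. **The code.** To apply Kraft's inequality, one must serialize the trees, show that they can be recovered from the strings, and show that no codeword is a prefix of another. The last check is delicate.² Here it is replaced by the fact that one run cannot end with two different trees. Runs that never end, or that yield trees whose clauses do not unify, need no attention, because (2) is only an upper bound.

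2. **The ceiling on the weights.** The earlier arguments limit the false negatives by showing that no weight exceeds a fixed ceiling. Our count of mistakes needs no such invariant, since $\Phi$ is nonnegative however large the weights are. We mention the size of the weights only to account for the cost of exact arithmetic.

3. **The two counts.** The earlier arguments bound the false negatives, relate the false positives to them, and substitute one inequality into the other. Here both kinds of mistake are charged the same amount against the same quantity.

The smaller coefficient is incidental. It matches Littlestone's bound of $2k\log_2N+2$ for disjunctions of $k$ out of $N$ variables. Cohen's argument also yields it if a false negative is charged $\frac12$ of added weight instead of $1$.

### 5.3. The extension to ANA-EBL

Cohen (1994) also gives an incremental form of ANA-EBL (Cohen, 1990), which obtains further candidate rules by declaring up to $k$ internal nodes of an explanation operational. This replaces some subtrees by **nil** leaves, so the new structures are again trees of the kind described in section 2.1. For fixed $k$, each example still has polynomially many candidates. The proof of theorem 1 therefore applies without change.

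## 6. Related work

The closest work is Cohen (1994), to whom the algorithm, the theorem, and inequality (2) are due. The update rule comes from Littlestone (1988), as do the observations about how each kind of mistake affects the total weight and the relevant weights. Blum et al. (1991) give general constructions for learning with infinitely many attributes. Their mistake bounds depend on the number of attributes active in an example, so they do not imply theorem 1.

Using a single entropy-like potential for multiplicative updates is an established method. It goes back at least to Littlestone (1989), and Auer and Warmuth (1998) apply it to disjunctions; see also Sabato et al. (2015). Our potential belongs to this family. Up to an additive constant, $\Phi$ is the unnormalized relative entropy

$$\sum_{R}\Bigl(w(R)-v(R)+v(R)\ln\frac{v(R)}{w(R)}\Bigr),$$

where $v(R)=1/\ln 2$ on the target and $v(R)=0$ elsewhere (the logarithmic term is then read as zero). Those analyses treat broader problems, such as noisy data or shifting targets, and they involve tunable update parameters. For IA-EBL the multipliers are 0 and 2, and the change in $\Phi$ can be read directly from the threshold.

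Interpreting the weight of a tree as its probability under a branching process is familiar from probabilistic grammars (Booth & Thompson, 1973; Chi, 1999). Random choice of clauses underlies stochastic logic programs (Muggleton, 1996). Moser and Tardos (2010) bound a sum over witness trees by the same appeal to disjoint outcomes. Applied to strings, this reasoning is also a standard proof of Kraft's inequality. Applying it directly to explanation structures is what makes the code unnecessary.

We claim neither technique as new. The contribution is their use to shorten the analysis of IA-EBL.

## 7. Conclusions

Cohen's mistake bound follows from two observations. The initial weights of IA-EBL are the probabilities of disjoint events. The total weight, less the logarithms of the target weights, is nonnegative and falls by at least one half at each mistake. The argument covers every tractable initial theory, including recursive ones, and gives the bound $2n\log_2(|T_0|+1)+2$ for the original algorithm.

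## Notes

1. Some such convention is implicit in Cohen's definition of $size(R)$. If several structures yield the same clause, one may instead treat them as one rule and designate one of the structures to define its size. The proof of the mistake bound is unaffected, since (2) needs only that different rules have different structures.

2. Cohen lists the labels in postfix order, which does not give a prefix-free code in general. Let $f$ be the fact $nat(0)$ and let $c$ be the clause $nat(s(X))\leftarrow nat(X)$. The proofs of $nat(0)$ and $nat(s(0))$ are then encoded as $f$ and $fc$. Listing the labels in prefix order repairs the argument, and his lemma is true as intended.
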